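# VISCOSITY METHODS FOR EXPANSIVE MAPPINGS IN CURVATURE AT MOST −1: HIERARCHICAL VARIATIONAL INEQUALITIES AND THE SHARP DISPLACEMENT BOUND log L

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical variational inequalities whose upper-level mapping may expand distances by a large factor. The setting is a Hadamard manifold of curvature at most $-1$ or, more generally, a complete CAT($-1$) space. We prove that a self-mapping of a bounded closed convex set has a fixed point if its pointwise Lipschitz constant is at most the exponential of its displacement. Implicit and explicit viscosity methods then converge to the fixed point nearest to their anchor. We next consider an arbitrary $L$-Lipschitz upper-level mapping which sends a bounded lower-level solution set to distance at least $\delta\ge 0$ from that set. Given sufficiently accurate projections, the explicit method reaches any residual above $\log^+(L/\cosh\delta)$ in a number of steps independent of the dimension. Examples in hyperbolic spaces show that this threshold is sharp. In particular, for $L>1$, the supremum of the minimal displacements of $L$-Lipschitz self-mappings of bounded closed convex sets in complete CAT($-1$) spaces is exactly $\log L$.

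**Key Words and Phrases:** Hierarchical variational inequalities, viscosity methods, Hadamard manifolds, CAT($-1$) spaces, Lipschitz mappings, minimal displacement, query complexity.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 49J40, 53C23, 58C30.

## 1. Introduction

In a hierarchical variational inequality, the feasible set $C$ is itself the solution set of a lower-level problem. On a Hadamard manifold one typically takes $C=A^{-1}(\mathbf 0)$ for a monotone vector field $A$, and seeks a point with $\bar x=P_Cf(\bar x)$ for a given mapping $f$.

The viscosity method of Moudafi [17] solves such problems in Hilbert spaces when $f$ is a contraction, and much later work weakens this hypothesis. On Hadamard manifolds, $\phi$-contractions were treated by Al-Homidan, Ansari, Babu and Yao [2], and weak contractions by Ansari, Babu and Zeeshan [3]. For nonexpansive $f$ in Hilbert spaces, see Xu [20]. None of these mappings increases distances.

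For mappings that do, Goebel [10] showed that an $L$-Lipschitz self-mapping $T$ of a bounded closed convex set $C$ in a Banach space satisfies
$$\inf_{x\in C}\|x-Tx\|\le(1-1/L)\operatorname{diam}C .$$
Finding the best such bound in a given geometry is the *minimal displacement problem*. Bravo, Cominetti and Lee [5] approach Goebel's bound by a Halpern iteration. Diakonikolas [8] computes approximate fixed points, also in Busemann spaces, when the expansion is controlled by the displacement and stays below $\sqrt2$. Ma [16] obtains fixed points in bounded complete CAT(0) spaces when all iterates share a Lipschitz constant below $\pi/2$.

Our aim is to determine how much expansion the problem of [3] tolerates when the curvature is at most $-1$. Write $\operatorname{lip}T(x)$ for the pointwise Lipschitz constant and $\log^+=\max\{\log,0\}$. We prove the following results in complete CAT($-1$) spaces.

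1. A self-mapping $T$ of a bounded closed convex set has a fixed point if $\operatorname{lip}T(x)\le e^{d(x,Tx)}$ for all $x$. The hierarchical problem with bounded $C$ has a solution if $\operatorname{lip}f(x)\le\cosh d(x,f(x))$ on $C$. In infinite-dimensional hyperbolic space, neither $\exp$ nor $\cosh$ can be increased at even one positive argument.

2. Let $C$ lie in a ball of radius $R$, and let $f$ be $L$-Lipschitz with $d(f(x),C)\ge\delta$ on $C$. An explicit method using approximate projections onto $C$ reaches the residual $\log^+(L/\cosh\delta)+\varepsilon$. The bound on the number of steps is linear in $R$ and independent of the dimension.

3. For suitable large sets $C$, a residual below this threshold costs exponentially many evaluations of $f$. The cost is exponential in the dimension for randomized algorithms, and exponential in $R$ for deterministic algorithms in dimension five. In infinite dimension, a point with such a residual need not exist.

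The case $\delta=0$ shows that $\log L$ is the best displacement bound valid for all bounded closed convex sets in these spaces. Unlike Goebel's bound, it does not grow with the diameter.

Section 2 contains the geometric estimates, and Section 3 formulates the problems. Section 4 treats the implicit method and the fixed point theorem. Section 5 treats the explicit method. It also extends the convergence theorem for the original algorithm of [3] to the $\cosh$ condition, under a strictness and a growth assumption. Section 6 proves sharpness.

## 2. Preliminaries

### 2.1. Basic concepts from negatively curved spaces

Throughout, $(X,d)$ is a complete CAT($-1$) space, that is, a complete geodesic space whose triangles are at least as thin as their comparison triangles in the hyperbolic plane $\mathbb H^2$. Examples are Hadamard manifolds of sectional curvature at most $-1$, infinite-dimensional hyperbolic space, and their closed convex subsets [6, 7]. Other negative curvature bounds reduce to this one by rescaling. Convex sets are assumed nonempty, $[x,y]$ is a geodesic segment, and $B(x,r)$ is a closed ball.

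Let $c:[0,\ell]\to X$ be a unit-speed geodesic and let $v\in X$. The function $s\mapsto d(v,c(s))$ is convex, and we denote its right derivative at $0$ by $m_v$. The CAT($-1$) inequality reads
$$\sinh\ell\,\cosh d(v,c(s))\le\sinh(\ell-s)\cosh d(v,c(0))+\sinh s\,\cosh d(v,c(\ell)).$$
Differentiating at $s=0$ gives
$$\cosh d(v,c(\ell))\ge\cosh d(v,c(0))\cosh\ell+m_v\sinh d(v,c(0))\sinh\ell, \tag{2.1}$$
with equality in $\mathbb H^2$.

We use three facts from [6, II.2.4, II.1.11 and II.11.1].

- **(F1)** The metric projection $P_C$ onto a closed convex set is single-valued and nonexpansive.
- **(F2)** For every quadrilateral in $X$, there is one in $\mathbb H^2$ with the same four side lengths and with diagonals at least as long.
- **(F3)** Gluing $\mathbb H^2$ to $X$ along a segment $I$ gives a complete CAT($-1$) space in which $X$ is closed and convex. For $v\in\mathbb H^2$ and $w\in X$, we have $d(v,w)=\min_{z\in I}(d(v,z)+d(z,w))$.

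### 2.2. Basic concepts from nonlinear analysis

The *pointwise Lipschitz constant* of a mapping $T$ is
$$\operatorname{lip}T(x)=\limsup_{y\to x}\frac{d(Ty,Tx)}{d(y,x)},$$
with the value $0$ at an isolated point. Where it is finite, $T$ is continuous. Finite constants obey the chain rule $\operatorname{lip}(ST)(x)\le\operatorname{lip}S(Tx)\operatorname{lip}T(x)$. If $\operatorname{lip}T\le k$ on $[x,y]$, then $d(Tx,Ty)\le k\,d(x,y)$.

The first lemma is a form of the familiar contraction of projections in negative curvature.

**Lemma 2.1.** *If $C$ is closed and convex, then $\operatorname{lip}P_C(y)\le1/\cosh d(y,C)$.*

*Proof.* By (F1), we may assume $h=d(y,C)>0$. Let $d(y,y')<h$, $p=P_Cy$ and $p'=P_Cy'$, and assume $\ell=d(p,p')>0$. Along $[p,p']$ we have $m_y\ge0$, so (2.1) gives $\cosh d(y,p')\ge\cosh d(y,p)\cosh\ell$. The symmetric inequality holds for $y'$.

Both inequalities persist in the quadrilateral $\bar y,\bar p,\bar p',\bar y'$ supplied by (F2). Hence $\bar p$ and $\bar p'$ are the projections of $\bar y$ and $\bar y'$ onto $[\bar p,\bar p']$.

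In Fermi coordinates along this segment, the metric of $\mathbb H^2$ is $\cosh^2\xi\,ds^2+d\xi^2$. The segment $[\bar y,\bar y']$ crosses the strip $0\le s\le\ell$, and inside the strip it satisfies $|\xi|\ge h-d(y,y')$. Thus $d(y,y')\ge\ell\cosh(h-d(y,y'))$. Let $y'\to y$. □

Fix an *anchor* $u\in X$. For $\sigma\ge0$ and $a=d(u,y)$, let $H_\sigma y$ be the point of $[u,y]$ whose distance $r$ from $u$ satisfies
$$\tanh\frac r2=\tanh\frac\sigma2\,\tanh\frac a2. \tag{2.2}$$
In the Poincaré ball centered at $u$, this is multiplication by $\tanh(\sigma/2)$. In particular, $H_0\equiv u$.

**Lemma 2.2.** *With this notation, the following assertions hold.*

(a) *Reading the quotient as $\tanh(\sigma/2)$ when $a=0$, we have*
$$\operatorname{lip}H_\sigma(y)\le\frac{\sinh r}{\sinh a}\le\exp\big(-d(y,H_\sigma y)-e^{-2\sigma}\big).$$

(b) *$d(H_\sigma y,H_{\sigma'}y)\le|\sigma-\sigma'|$.*

(c) *The function $y\mapsto d(y,H_\sigma y)$ is $1$-Lipschitz. For $\sigma>0$, it is at most $\sinh a/\sinh\sigma$.*

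(d) *If $B=B(u,b)$ and $a>b$, then $\operatorname{lip}P_B(y)\le\sinh b/\sinh a<e^{-d(y,P_By)}$.*

*Proof.* Both $H_\sigma$ and $P_B$ move points along segments ending at $u$. Comparison of the triangle $u,y,y'$ therefore reduces their Lipschitz estimates to $\mathbb H^2$, whose polar metric is $da^2+\sinh^2a\,d\theta^2$. This proves (d).

Differentiating (2.2) gives
$$\frac{\partial r}{\partial a}=\frac{\sinh r}{\sinh a}\in[0,1],\qquad \frac{\partial r}{\partial\sigma}=\frac{\sinh r}{\sinh\sigma}\in[0,1].$$
These formulas prove (b) and the first assertions of (a) and (c). With $t=\tanh(\sigma/2)$ and $w=\tanh(a/2)$, we have
$$e^{a-r}\frac{\sinh r}{\sinh a}=\frac{t(1+w)^2}{(1+tw)^2}\le\frac{4t}{(1+t)^2}=1-e^{-2\sigma},$$
which completes (a). Finally, $a-r\le\sinh a\int_\sigma^\infty d\xi/\sinh\xi\le\sinh a/\sinh\sigma$. □

**Lemma 2.3.** [1] *Suppose $0\le k_{n+1}\le(1-\mu_n)k_n+\mu_nb_n$, where $\mu_n\in(0,1]$, $\sum\mu_n=\infty$ and $b_n\to0$. Then $k_n\to0$.*

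## 3. Formulation of the Problems

Let $\mathbb M$ be a finite-dimensional Hadamard manifold of curvature at most $-1$. Let $A$ be a set-valued monotone vector field on $\mathbb M$ with everywhere defined resolvents $J^A_\lambda$, and suppose $C=A^{-1}(\mathbf0)\ne\emptyset$. Given $f:\mathbb M\to\mathbb M$, the problem studied in [3] is to find $\bar x\in C$ with
$$\langle\exp_{\bar x}^{-1}f(\bar x),\exp_{\bar x}^{-1}x\rangle\le0,\qquad\forall x\in C.$$
Since $C$ is closed and convex, this is equivalent to
$$\bar x=P_Cf(\bar x). \tag{3.1}$$

We refer to (3.1) as HVIP, and consider it for any closed convex $C\subset X$ and any $f:X\to X$. Put
$$T_f=P_CfP_C,\qquad \operatorname{res}(x)=d(x,T_fx).$$
The solutions are the fixed points of $T_f$. By (F1), $\operatorname{res}(P_Cx)\le\operatorname{res}(x)$, so every residual bound is also achieved at a feasible point.

**Definition 3.1.** Let $\gamma\ge0$. A mapping $T:X\to X$ is *horo-nonexpansive with margin $\gamma$* if
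$$\operatorname{lip}T(x)\le e^{d(x,Tx)-\gamma},\qquad\forall x\in X.$$
When $\gamma=0$, we call $T$ *horo-nonexpansive*.

Nonexpansive mappings belong to this class. So does the projection onto a horosphere (Example 6.1), which explains the name.

**Lemma 3.2.** (a) *Let $T$ be horo-nonexpansive. Then $H_\sigma T$ is horo-nonexpansive with margin $e^{-2\sigma}$, and $P_BT$ is horo-nonexpansive for every ball $B$.*

(b) *If $C$ is closed and convex and $T:C\to C$ is horo-nonexpansive, then so is $TP_C:X\to X$.*

*Proof.* If $\operatorname{lip}\Phi(y)\le e^{-d(y,\Phi y)-\gamma}$ for all $y$, then
$$\operatorname{lip}(\Phi T)(x)\le e^{d(x,Tx)-d(Tx,\Phi Tx)-\gamma}\le e^{d(x,\Phi Tx)-\gamma}.$$
Thus (a) follows from Lemma 2.2. Part (b) follows from (F1), which gives $d(P_Cx,TP_Cx)\le d(x,TP_Cx)$. □

**Proposition 3.3.** *The mapping $T_f$ is horo-nonexpansive if*
$$\operatorname{lip}f(x)\le e^{\operatorname{res}(x)}\cosh d(f(x),C),\qquad\forall x\in C. \tag{3.2}$$
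*Condition (3.2) holds in particular if*
$$\operatorname{lip}f(x)\le\cosh d(x,f(x)),\qquad\forall x\in C. \tag{3.3}$$

*Proof.* Lemma 2.1 gives
$$\operatorname{lip}(P_Cf)(x)\le\frac{\operatorname{lip}f(x)}{\cosh d(f(x),C)}. \tag{3.4}$$
The first assertion now follows from Lemma 3.2(b). For the second, use $d(x,f(x))\le\operatorname{res}(x)+d(f(x),C)$ and $\cosh(a+h)\le e^a\cosh h$. □

**Special Cases**

**Bilevel problems.** Take $A=\partial F$ for a proper lower semicontinuous convex function $F$, and $f(x)=\exp_x(-\nabla G(x))$ for a differentiable function $G$. Then (3.1) describes the stationary points of $G$ on $\operatorname{argmin}F$. Bilevel variational inequalities are obtained as in [3, Section 3].

**Minimal displacement problems.** If $f(C)\subset C$, then $\operatorname{res}(x)=d(x,f(x))$ on $C$. The infimum of the residual is then Goebel's minimal displacement.

## 4. Implicit Methods

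The mapping $H_\sigma T$ need not be a contraction, so the unique solvability of the implicit equation requires an argument. We begin with a local statement.

**Lemma 4.1.** *Let $S$ be horo-nonexpansive with margin $\gamma\in(0,1]$.*

(a) *If $d(x,Sx)+2d(x,y)\le\gamma/2$, then $d(Sx,Sy)\le(1-\gamma/3)d(x,y)$. In particular, distinct fixed points are more than $\gamma/4$ apart.*

(b) *If $d(x,Sx)\le\gamma/6$, then $S$ has a fixed point within distance $3d(x,Sx)/\gamma$ of $x$.*

*Proof.* (a) Let $z$ move from $x$ to $y$. As long as $d(z,Sz)\le\gamma$, we have $\operatorname{lip}S\le1$, and hence
$$d(z,Sz)\le d(x,Sx)+2d(x,z)\le\gamma/2.$$
By continuity, this bound holds on all of $[x,y]$. There we have $\operatorname{lip}S\le e^{-\gamma/2}\le1-\gamma/3$.

(b) Repeated use of (a) gives $d(S^nx,S^{n+1}x)\le(1-\gamma/3)^nd(x,Sx)$. Sum the geometric series and use completeness. □

**Proposition 4.2.** *If $T$ is horo-nonexpansive, then $H_\sigma T$ has exactly one fixed point, for every anchor and every $\sigma\ge0$.*

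*Proof.* Fix $\sigma_0$ and put $\gamma=e^{-2\sigma_0}$. All the mappings $H_\sigma T$ with $\sigma\le\sigma_0$ have margin $\gamma$.

Let $\sigma,\sigma'\in[0,\sigma_0]$ satisfy $|\sigma-\sigma'|\le\gamma^2/24$. By Lemmas 2.2(b) and 4.1(b), each fixed point of $H_\sigma T$ lies within $\gamma/8$ of a fixed point of $H_{\sigma'}T$. This assignment is injective by Lemma 4.1(a). By symmetry, the two fixed point sets have the same cardinality.

The cardinality is therefore constant on $[0,\sigma_0]$. It equals one because $H_0T\equiv u$. □

We can now define the implicit method by
$$y_\sigma=H_\sigma(Ty_\sigma),\qquad\sigma\ge0. \tag{4.1}$$
It is related to earlier work as follows.

(a) For nonexpansive mappings of the Hilbert ball, approximating curves of this type appear in Goebel and Reich [11]. Proposition 4.2 adapts the continuation method for contractions [12].

(b) For nonexpansive mappings in CAT(0) spaces, the existence of fixed points and the convergence of anchored methods are due to Kirk [15] and Saejung [19]. The Cauchy argument in Theorem 4.5 follows Halpern [13]. The new ingredient is Lemma 4.4, which replaces monotonicity.

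(c) The idea of bounding expansion by displacement appears in [8], where the permitted factor is $1+\alpha\max\{d(x,Tx),d(y,Ty)\}/\operatorname{diam}C$ with $\alpha<\sqrt2-1$. In our setting, such mappings are horo-nonexpansive whenever $\operatorname{diam}C\ge\alpha$.

**Lemma 4.3.** *Let $S$ be horo-nonexpansive, let $Sx=x$, and suppose $\operatorname{lip}S\le k<1$ near $x$. Then $x$ is the only fixed point of $S$.*

*Proof.* Suppose $p\ne x$ is fixed, and take $p$ as the anchor. Choose a ball $B(x,b)$, with $b>0$, which misses $p$ and on which $S$ is $k$-Lipschitz. For large $\sigma$, we have $d(x,H_\sigma x)\le(1-k)b$. Since $H_\sigma$ is nonexpansive, $H_\sigma T$ with $T=S$ is a contraction of this ball into itself, and so has a fixed point there. It also fixes $p$, contrary to Proposition 4.2. □

**Lemma 4.4.** *Let $T$ be horo-nonexpansive and let $Tp=p$. If $x\in[u,Tx]$ and $x\ne Tx$, then*
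$$\cosh d(x,p)-1\le e^{d(u,x)}\big(\cosh d(u,p)-\cosh d(u,x)\big). \tag{4.2}$$

*Proof.* Let $c:[0,\ell]\to X$ be the unit-speed geodesic from $x$ to $p$. We claim that, along $c$,
$$m_{Tx}\le\tanh(\ell/2). \tag{4.3}$$

Suppose not. Choose $r>\ell/2$ so large that $m_{Tx}\ge\tanh(\ell/2)/\tanh r$. Glue $\mathbb H^2$ to $X$ along $[x,p]$, obtaining a space $Y$, and take $v\in\mathbb H^2$ with $d(v,x)=d(v,p)=r$. Equality in (2.1) gives $m_v=-\tanh(\ell/2)/\tanh r$.

The convex function $d(v,c(s))+d(c(s),Tx)$ thus has nonnegative derivative at $0$, so it is minimal there. By (F3), $d(v,Tx)=r+d(x,Tx)$. Hence $P_B(Tx)=x$ for the ball $B=B(v,r)$ of $Y$.

By Lemma 3.2, $S=P_BTP_X$ is horo-nonexpansive on $Y$. It fixes both $x$ and $p$. For $y$ near $x$, Lemma 2.2(d) gives
$$\operatorname{lip}S(y)\le e^{d(P_Xy,TP_Xy)}\frac{\sinh r}{\sinh d(v,TP_Xy)}.$$
The right side is continuous, and it is less than $1$ at $y=x$. This contradicts Lemma 4.3 in $Y$, and proves (4.3).

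Since $x\in[u,Tx]$, the function $d(u,c(s))+d(c(s),Tx)$ is minimal at $0$. Hence $m_u\ge-m_{Tx}\ge-\tanh(\ell/2)$. With $a=d(u,x)$, inequality (2.1) yields
$$\cosh d(u,p)\ge\cosh a\cosh\ell-\sinh a\,(\cosh\ell-1)=\cosh a+e^{-a}(\cosh\ell-1).$$
This is (4.2). □

**Theorem 4.5.** *Let $X$ be a complete CAT($-1$) space, let $T:X\to X$ be horo-nonexpansive, and let $u\in X$.*

(a) *If $T$ has a fixed point, then it has a unique fixed point nearest to $u$, and the path (4.1) converges to it as $\sigma\to\infty$.*

(b) *If $T$ has no fixed point, then $d(u,y_\sigma)\to\infty$.*

(c) *If $T(X)$ is bounded, then $T$ has a fixed point.*

*Proof.* If $Tu=u$, the path is constant and there is nothing to prove. Assume $Tu\ne u$. Then $Ty_\sigma\ne u$ for every $\sigma$, since otherwise $y_\sigma=u$.

Put $r_\sigma=d(u,y_\sigma)$, and let $H_\infty$ be the identity. For $\sigma<\sigma'\le\infty$, the mapping $T'=H_{\sigma'}T$ is horo-nonexpansive. Moreover, $y_\sigma\in[u,T'y_\sigma]$ and $y_\sigma\ne T'y_\sigma$. Lemma 4.4 gives
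$$\cosh d(y_\sigma,p)-1\le e^{r_\sigma}\big(\cosh d(u,p)-\cosh r_\sigma\big) \tag{4.4}$$
whenever $p=y_{\sigma'}$ or $p$ is a fixed point of $T$. Thus $r_\sigma$ is nondecreasing, and it is bounded if $T$ has a fixed point. It is also bounded if $T(X)$ is bounded, because $y_\sigma\in[u,Ty_\sigma]$.

Suppose $r_\sigma$ is bounded. Then (4.4) with $p=y_{\sigma'}$ shows that the path is Cauchy. Its limit $\bar x$ is fixed by $T$, by continuity and Lemma 2.2(c). Passing to the limit in (4.4), we obtain
$$\cosh d(\bar x,p)-1\le e^{d(u,\bar x)}\big(\cosh d(u,p)-\cosh d(u,\bar x)\big)$$
for every fixed point $p$. So every other fixed point is strictly farther from $u$. All three assertions follow. □

Proposition 3.3 now gives the hierarchical version.

**Corollary 4.6.** *Let $f$ satisfy (3.2) or (3.3). If $C$ or $f(C)$ is bounded, then HVIP (3.1) has a solution. Whenever a solution exists, the path (4.1) for $T=T_f$ converges to the unique solution nearest to $u$.*

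## 5. Explicit Methods

**Algorithm 5.1.** Let $T:X\to X$. Choose parameters $0=\sigma_1\le\sigma_2\le\cdots$ and tolerances $\nu_n\ge0$. Start from $x_1=u$. Given $x_n$, find $w_n$ with $d(w_n,Tx_n)\le\nu_n$, and set
$$x_{n+1}=H_{\sigma_n}(w_n).$$

Write $\Delta_n=\sigma_{n+1}-\sigma_n$ and $s_n=d(x_n,H_{\sigma_n}Tx_n)$. Then $s_1=0$, and Lemma 2.2 gives
$$d(x_n,x_{n+1})\le s_n+\nu_n,\qquad s_{n+1}\le d(H_{\sigma_n}Tx_n,H_{\sigma_n}Tx_{n+1})+\nu_n+\Delta_n. \tag{5.1}$$

**Theorem 5.2.** *Let $T$ be horo-nonexpansive, for instance $T=T_f$ under (3.2). Suppose that*

(i) *$\sigma_n\to\infty$;*

(ii) *$\beta_n:=e^{4\sigma_n}(\Delta_n+2\nu_n)\le1/50$ for all $n$;*

(iii) *$\beta_n\to0$.*

*If $T$ has a fixed point, then Algorithm 5.1 converges to the fixed point nearest to $u$. Otherwise $d(u,x_n)\to\infty$.*

For example, one may take $\sigma_n=\frac15\log\frac{n+19}{20}$ and $\nu_n=\frac1{10(n+19)}$.

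*Proof.* Put $\gamma_n=e^{-2\sigma_n}$ and $k_n=s_n/\gamma_n$. Suppose $k_n\le1/10$, as holds for $n=1$. Then
$$s_n+2d(x_n,x_{n+1})\le3s_n+2\nu_n\le\gamma_n/2.$$
Lemma 4.1(a) and (5.1) give $s_{n+1}\le(1-\gamma_n/3)s_n+\beta_n\gamma_n^2$. By (ii), $\gamma_n/\gamma_{n+1}=e^{2\Delta_n}\le1+\gamma_n/20$. Therefore
$$k_{n+1}\le\Big(1-\frac{\gamma_n}4\Big)k_n+\frac{\gamma_n}4\cdot5\beta_n\le\frac1{10}.$$
By induction, this holds for all $n$.

Since $\sum\gamma_n\ge\sum\Delta_n=\infty$, Lemma 2.3 gives $k_n\to0$. By Lemma 4.1(b) and Proposition 4.2, $d(x_n,y_{\sigma_n})\le3k_n$. Now apply Theorem 4.5. □

The next theorem allows an arbitrary Lipschitz constant.

**Theorem 5.3.** *Let $C\subset B(u,R)$ be closed and convex, with $R>0$. Let $f$ be $L$-Lipschitz on $C$, with $d(f(x),C)\ge\delta\ge0$ for all $x\in C$. Put*
$$L_0=\max\Big\{1,\frac L{\cosh\delta}\Big\},\qquad\tau=R-\operatorname{arsinh}\frac{\sinh R}{L_0}.$$
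*Then $\tau\le\log L_0$, strictly if $L_0>1$.*

*Given $\varepsilon\in(0,1]$, let $\eta=\varepsilon^2/(45L_0)$. Run Algorithm 5.1 with $T=T_f$, $\sigma_n=(n-1)\eta$ and $\nu_n=\eta$. Then*
$$\min_{n\le N}\operatorname{res}(x_n)\le\tau+\varepsilon,\qquad N=1+\Big\lceil\frac{45L_0}{\varepsilon^2}\Big(R+\log\frac2\varepsilon\Big)\Big\rceil.$$

*Proof.* We use the inequality
$$\sinh(b-h)<e^{-h}\sinh b,\qquad 0<h\le b. \tag{5.2}$$
Since $\sinh(R-\tau)=L_0^{-1}\sinh R$, it gives the first assertion. By (3.4), applied to the restriction of $f$ to $C$, the mapping $T$ is $L_0$-Lipschitz.

Suppose $d(x_n,Tx_n)>\tau+\varepsilon$ for all $n\le N$. We prove by induction that $s_n\le\varepsilon/(5L_0)$ for these $n$.

Assume the bound for some $n<N$. The segment $[Tx_n,Tx_{n+1}]$ lies in $C$ and has length at most $L_0(s_n+\eta)$. For a point $y$ of this segment, put $a=d(u,y)\le R$ and $h=d(y,H_{\sigma_n}y)$. By Lemma 2.2(c),
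$$h\ge d(x_n,Tx_n)-s_n-L_0(s_n+\eta)\ge\tau+\varepsilon/2.$$
For fixed $h$, the quotient $\sinh(a-h)/\sinh a=\cosh h-\coth a\sinh h$ increases with $a$. Hence Lemma 2.2(a) and (5.2) give
$$\operatorname{lip}H_{\sigma_n}(y)\le\frac{\sinh(R-h)}{\sinh R}\le\frac{e^{-\varepsilon/2}}{L_0}\le\frac{1-\varepsilon/3}{L_0}.$$
By (5.1), $s_{n+1}\le(1-\varepsilon/3)s_n+3\eta\le\varepsilon/(5L_0)$. This completes the induction.

Since $\sigma_N\ge R+\log(2/\varepsilon)$, Lemma 2.2(c) and (5.2) now give
$$d(x_N,Tx_N)\le s_N+\frac{\sinh R}{\sinh\sigma_N}\le\frac\varepsilon5+\frac\varepsilon2,$$
a contradiction. □

Taking $\delta=0$ and letting $\varepsilon\to0$, we obtain the displacement bound.

**Corollary 5.4.** *Let $C$ be a bounded closed convex subset of a complete CAT($-1$) space, and let $L>1$. Every $L$-Lipschitz mapping $T:C\to C$ has a point with $d(x,Tx)<\log L$.*

**Remark 5.5.** The residual of $x_n$ is observed, up to $\nu_n$, as $d(x_n,w_n)$. On $\mathbb M$, we have $J^A_\lambda\to P_C$ pointwise as $\lambda\to\infty$; this is [3, Theorem 4.2(a)] for a constant mapping. Since resolvents are nonexpansive, the convergence is uniform on compact sets. For continuous $f$, one can therefore take $w_n=J^A_\lambda f(J^A_\lambda x_n)$ with $\lambda$ large enough. The required size of $\lambda$ depends on $A$, and we do not estimate it.

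Under a slightly strengthened form of (3.3), the original explicit method of [3] converges with no such accuracy requirement.

**Theorem 5.6.** *Let $\mathbb M$, $A$ and $C$ be as in Section 3, and let $o\in C$. Let $f:\mathbb M\to\mathbb M$ be continuous, with*
$$\limsup_{d(x,o)\to\infty}\frac{d(f(x),o)}{d(x,o)}<1.$$
*Assume (3.3), and assume that equality in (3.3) does not hold throughout any nontrivial segment of $C$. Then HVIP (3.1) has a unique solution $p$.*

*If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\lambda_n\ge\lambda>0$, then every sequence defined by*
$$z_n=\exp_{x_n}\big(\alpha_n\exp^{-1}_{x_n}f(x_n)\big),\qquad x_{n+1}=J^A_{\lambda_n}z_n$$
*converges to $p$.*

*Proof.* All sufficiently large balls about $o$ are invariant under $f$, $P_C$ and the resolvents. Hence the iterates stay in a compact ball $B$. Theorem 4.5, applied to $P_Cf$ on $C\cap B$, provides a solution $p$.

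Put $k(x)=\langle\exp_x^{-1}f(x),\exp_x^{-1}p\rangle$. We claim that $k>0$ on $C\setminus\{p\}$. This also proves uniqueness.

Suppose $k(x)\le0$ for some $x\in C\setminus\{p\}$, and identify $I=[p,x]$ with $[0,\ell]$. The mapping $g=P_If:I\to I$ fixes both endpoints. It is horo-nonexpansive by Proposition 3.3, applied with $I$ in place of $C$. Thus $a(s)=g(s)-s$ is Lipschitz and satisfies
$$a'\le e^{|a|}-1\le e^\ell|a|\quad\text{almost everywhere}.$$
Gronwall's inequality, used forward from $a(0)=0$, gives $a\le0$. Used backward from $a(\ell)=0$, it gives $a\ge0$. So $g$ is the identity. Then (3.4) for $I$ forces $\operatorname{lip}f(z)\ge\cosh d(z,f(z))$ throughout $I$, a contradiction.

Now put $a_n=d^2(x_n,p)$. Monotonicity of $A$ and the law of cosines give
$$a_{n+1}\le d^2(z_n,p)-d^2(z_n,x_{n+1}).$$
The resolvent estimate $d(J^A_\mu z,J^A_\lambda z)\le\frac{|\mu-\lambda|}{\mu}d(z,J^A_\mu z)$ of [3, Lemma 3.9] gives $d(z_n,J^A_\lambda z_n)\le2d(z_n,x_{n+1})$. Taylor's formula on $B$ therefore yields a constant $c$ such that
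$$a_{n+1}\le a_n-2\alpha_nk(x_n)+c\alpha_n^2-\tfrac14d^2(z_n,J^A_\lambda z_n). \tag{5.3}$$

Fix $\varepsilon>0$. On the compact set $\{x\in B:d^2(x,p)\ge\varepsilon\}$, the continuous function $\max\{k(x),d(x,J^A_\lambda x)\}$ is at least some $m>0$. Since $d(x_n,z_n)\to0$ and $\alpha_n\to 0$, (5.3) gives $a_{n+1}\le a_n-m\alpha_n$ for all large $n$ with $a_n\ge\varepsilon$. It also gives $a_{n+1}\le a_n+O(\alpha_n)$ for all $n$. Because $\sum\alpha_n=\infty$, it follows that $\limsup a_n\le\varepsilon$. □

## 6. Examples and Sharpness

For a real Hilbert space $E$, let $\mathbb H(E)=E\times(0,\infty)$ carry the hyperbolic metric $(|dy|^2+dt^2)/t^2$. Its distance satisfies
$$\cosh d\big((y,t),(y',t')\big)=\frac{|y-y'|^2+t^2+t'^2}{2tt'}. \tag{6.1}$$

**Example 6.1.** Let $E\ne\{0\}$ and $T(y,t)=(y,1)$. Then $\operatorname{lip}T(y,t)=t$ and the displacement is $|\log t|$, so $T$ is horo-nonexpansive. It is not Lipschitz, and its fixed point set is a horosphere, which is not convex.

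The mapping $(y,t)\mapsto(y,e^{-\rho}t)$ has displacement $\rho$ and Lipschitz constant $e^\rho$, but it preserves no bounded set. We turn its motion slowly until it runs along a horosphere, and place a Euclidean fixed point problem there.

**Proposition 6.2.** *Let $\rho>0$ and $L_0>e^\rho$. There is $c_1=c_1(\rho,L_0)\ge1$ with the following property. Let $Q\subset\{y\in E:|y|\le1/4\}$ be closed and convex, let $F:Q\to Q$ be $\Lambda$-Lipschitz, and let $0<\varepsilon\le1/4$. Put*
$$D=c_1\frac{\Lambda+1}\varepsilon,\qquad K=\{(y,t):t\ge1,\ |y|^2+t^2\le D^2\},\qquad\pi(y,t)=P_Q(y/D).$$
*Then $K$ is closed and convex, and it lies in the ball of radius $\log 2D$ about $(0,D)$. Moreover, there is an $L_0$-Lipschitz mapping $g:K\to K$ such that*

(a) *$g(x)$ depends on $F$ only through $F(\pi x)$;*

(b) *$d(x,g(x))=\rho$ whenever $|F(\pi x)-\pi x|\ge\varepsilon$.*

*Proof.* The set $K$ is the intersection of a horoball and a half-space. The bound on its radius follows from (6.1).

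*Step 1: a Euclidean vector field.* Put $W(y)=F(P_Qy)-y$ and $V=W/\max\{|W|,\varepsilon\}$. Then $V$ is the projection of $W/\varepsilon$ onto the unit ball, so it is $(\Lambda+1)/\varepsilon$-Lipschitz. Since $|W(y)|\ge|F(P_Qy)-P_Qy|$, the hypothesis of (b) for $x=(y,t)$ implies $|V(y/D)|=1$.

For $|y|\ge1/2$, we have $1/4\le|W(y)|\le3|y|/2$ and $\langle W(y),y\rangle\le-|y|^2/2$. Therefore
$$\langle V(y),y\rangle\le-|y|/3,\qquad|y|\ge1/2. \tag{6.2}$$

*Step 2: mappings of constant displacement.* Let $\beta=2\sinh(\rho/2)<\sinh\rho$. For $b\in E$ with $|b|\le\beta$, define
$$s(b)=\cosh\rho-\sqrt{\sinh^2\rho-|b|^2},\qquad G_b(y,t)=(y+tb,\ t\,s(b)).$$
Then $e^{-\rho}\le s\le1$, with $s=1$ when $|b|=\beta$. Also $1+|b|^2+s^2=2s\cosh\rho$. By (6.1), $d(x,G_bx)=\rho$ for every $x$.

In orthonormal frames, the derivative of $G_b$ is $s^{-1}\begin{pmatrix}I&b\\0&s\end{pmatrix}$. The block $\begin{pmatrix}1&|b|\\0&s\end{pmatrix}$ has determinant $s$ and squared Frobenius norm $2s\cosh\rho$, so its singular values are $\sqrt s\,e^{\pm\rho/2}$. Thus $G_b$ is Lipschitz with constant $\max\{s^{-1},s^{-1/2}e^{\rho/2}\}\le e^\rho$.

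For fixed $(y,t)$, the mapping $(b,s)\mapsto(y+tb,ts)$ is a hyperbolic isometry. Since $\beta<\sinh\rho$, there is a constant $c_\rho$, depending only on $\rho$, such that
$$d(G_bx,G_{b'}x)=d\big((b,s(b)),(b',s(b'))\big)\le c_\rho|b-b'|.$$

*Step 3: slow variation.* Put
$$k=\max\Big\{\frac{2c_\rho\beta}{L_0-e^\rho},\ 4(\beta+1)\Big\},\qquad t_1=e^{\rho+k},\qquad c_1=kt_1.$$
Let $\chi(t)$ equal $1$ for $t\le e^\rho$ and $0$ for $t\ge t_1$, and let it be affine in $\log t$ in between. Define
$$b(y,t)=\beta\chi(t)V(y/D),\qquad g_0(x)=G_{b(x)}x,\qquad g=P_Kg_0.$$
With respect to the hyperbolic metric, the Lipschitz constant of $b$ is at most
$$\beta\Big(\frac1k+\frac{t_1(\Lambda+1)}{\varepsilon D}\Big)=\frac{2\beta}k.$$
By Step 2, $g$ is Lipschitz with constant $e^\rho+2c_\rho\beta/k\le L_0$. Property (a) is clear.

*Step 4: invariance.* To prove (b), it suffices to show that $g_0(x)\in K$ whenever $x=(y,t)\in K$ and $|V(y/D)|=1$.

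If $t\le e^\rho$, then $|b|=\beta$ and $ts=t\ge1$. If $t>e^\rho$, then $ts\ge te^{-\rho}>1$.

It remains to check that $|y+tb|^2+t^2s^2\le D^2$. Note that $t_1(\beta+1)\le D/4$.

- If $t\ge t_1$, then $b=0$, and the inequality follows from $s\le1$.
- If $t<t_1$ and $|y|\le D/2$, then $|y+tb|+ts\le D/2+D/4$.
- If $t<t_1$ and $|y|>D/2$, then $\theta=t\beta\chi(t)\le|y|/2$. By (6.2), $|y+tb|^2\le|y|^2-\frac23\theta|y|+\theta^2\le|y|^2$. Again $s\le1$ gives the inequality. □

We apply this construction to three known families of Euclidean examples. They are rescaled here to lie in the ball of radius $1/4$.

**Theorem 6.3.** (a) [4] *If $\dim E=\infty$, then the ball $Q=\{|y|\le1/4\}$ has a Lipschitz self-mapping $F$ with $\inf_Q|F(y)-y|>0$.*

*Next let $Q\subset\mathbb R^n$ be the centered cube of Euclidean diameter $1/2$. Consider algorithms which evaluate an unknown $\Lambda$-Lipschitz mapping $F:Q\to Q$ and must output a point with $|F(y)-y|<\varepsilon$.*

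(b) [18; see also 9, Section 1.4] *There are constants $\Lambda,c>0$ and $\varepsilon\in(0,1/4]$ such that, for infinitely many $n$, every randomized algorithm with success probability at least $2/3$ needs $2^{cn}$ evaluations in the worst case.*

(c) [14] *For $n=3$, there are constants $\Lambda,c>0$ such that, for all small $\varepsilon$, every deterministic algorithm needs $c/\varepsilon$ evaluations in the worst case.*

**Theorem 6.4.** *Let $\delta\ge0$, $L>\cosh\delta$ and $0<\rho<\log(L/\cosh\delta)$. Consider instances of HVIP (3.1) in real hyperbolic spaces in which $f$ is $L$-Lipschitz, $d(f(x),C)=\delta$ for all $x$, and $C$ lies in a ball of radius $R$. Algorithms know $C$ and access $f$ through evaluations.*

(a) *In infinite dimension, for some $R$, there is an instance with $\operatorname{res}(x)=\rho$ for every $x\in C$.*

(b) *There are $R,c>0$ such that, in infinitely many dimensions $m$, every randomized algorithm finding a point with $\operatorname{res}(x)<\rho$ with probability at least $2/3$ needs $2^{cm}$ evaluations in the worst case.*

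(c) *There is $c>0$ such that, in dimension five and for all large $R$, every deterministic algorithm finding such a point needs $ce^R$ evaluations in the worst case.*

*Proof.* Apply Proposition 6.2 with $L_0=L/\cosh\delta$. Regard $\mathbb H(E)$ as a totally geodesic hyperplane of $X=\mathbb H(E\oplus\mathbb R)$. In Fermi coordinates, $X=\mathbb H(E)\times\mathbb R$ with metric $\cosh^2h\,dz^2+dh^2$. Put
$$C=K\times\{0\},\qquad f(x)=(g(P_Cx),\delta).$$
In finite dimension, this corresponds to taking $A$ to be the normal cone of $C$.

The mapping $z\mapsto(z,\delta)$ multiplies lengths by $\cosh\delta$, so $f$ is $L$-Lipschitz. Moreover, $d(f(x),C)=\delta$ and $T_f=gP_C$. Assertion (a) follows from Theorem 6.3(a), with $\varepsilon\le\min\{1/4,\inf_Q|F(y)-y|\}$.

Each evaluation of $f$ can be simulated by one evaluation of $F$. If $\operatorname{res}(x)<\rho$, then $\operatorname{res}(P_Cx)<\rho$, so $y=\pi(P_Cx)$ satisfies $|F(y)-y|<\varepsilon$. Thus Theorem 6.3(b) gives (b), with $m=n+2$ and with $R=\log2D$ independent of $n$.

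For (c), use Theorem 6.3(c) with $\varepsilon=2c_1(\Lambda+1)e^{-R}$, for which $\log 2D=R$. □

We conclude with the optimality of the displacement bound and of the two existence conditions.

**Corollary 6.5.** (a) *For $L>1$,*
$$\sup_{X,\,C,\,T}\ \inf_{x\in C}d(x,Tx)=\log L,$$
*where $X$ ranges over complete CAT($-1$) spaces, $C$ over their bounded closed convex subsets, and $T$ over $L$-Lipschitz self-mappings of $C$. The supremum is not attained.*

(b) *Suppose a function $\varphi$ satisfies $\varphi(r)>e^r$ for some $r>0$. Then some bounded closed convex subset of infinite-dimensional hyperbolic space has a fixed point free self-mapping $T$ with $\operatorname{lip}T(x)\le\varphi(d(x,Tx))$ for all $x$.*

(c) *Suppose $\varphi(r)>\cosh r$ for some $r>0$. Then, in the same space, there is an instance of HVIP (3.1) with bounded $C$ and no solution, for which $\operatorname{lip}f(x)\le\varphi(d(x,f(x)))$ on $C$.*

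*Proof.* Part (a) follows from Corollary 5.4 and Theorem 6.4(a) with $\delta=0$. For (b), take $\delta=0$, $\rho=r$ and $L=\varphi(r)$ in Theorem 6.4(a).

For (c), put $L=\varphi(r)$, and for $\rho\in(0,r)$ define $\delta>0$ by $\cosh\rho\cosh\delta=\cosh r$. If $\rho$ is small, then $e^\rho\cosh\delta<L$, so Theorem 6.4(a) applies. In the instance constructed there, the hyperbolic Pythagorean theorem gives $d(x,f(x))=r$ for all $x\in C$. □
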